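\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\large\sc Exact mixing and bandwidth conditions for\\
kernel deconvolution on random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A stationary random field on $\Z^d$ is observed with i.i.d.\ errors that are ordinary smooth of order $\beta$. El Ghini and El Machkouri proved asymptotic normality of the deconvolution kernel density estimator when $\sum m^{2d-1}\alpha_{1,\infty}(m)<\infty$. We show that only pairs of sites need to be controlled. It suffices that $\sum m^{d-1}\alpha_{1,1}(m)<\infty$ if $\beta\ge1/2$, and that $\alpha_{1,1}(m)=o(m^{-2d(1-\beta)})$ if $\beta<1/2$. The observation regions are arbitrary finite sets, and every rate that violates these conditions admits a counterexample. For slower rates we determine exactly which bandwidths preserve the limit theorem on cubes. We also weaken the known condition on physical dependence coefficients.
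\end{abstract}

\section{Introduction and main results}

Consider the model $Y_i=X_i+\theta_i$, $i\in\Z^d$. The signal $X$ is a strictly stationary real random field with unknown marginal density $f_X$. The errors $\theta_i$ are i.i.d., independent of $X$, and have a known density $f_\theta$. One wishes to recover $f_X$ from the values of $Y$ on a finite set $\Lambda_n$ by the kernel method of Stefanski and Carroll \cite{SC}. Asymptotic normality of their estimator is due to Fan \cite{Fan} for independent data, to Masry \cite{Masry} for mixing sequences and to Li \cite{Li} for mixing fields on rectangles. The best result we know for fields is that of El Ghini and El Machkouri \cite{EE}. It covers regions with negligible boundary and all admissible bandwidths, provided that the mixing coefficients defined below satisfy
\begin{equation}\label{old}
\sum_{m\ge1}m^{2d-1}\alpha_{1,\infty}(m)<\infty .
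\end{equation}
This is the condition used for data without errors in \cite{EM}; see \cite{BMP} for sequences.

Two works on sequences suggest that errors leave room for more dependence. Comte, Dedecker and Taupin \cite{CDT} observed that the covariance terms in the integrated risk involve the signal alone. For $\beta>1/2$ they deduced that summable pairwise coefficients give the same rates for this risk as independent data. Kulik \cite{Kulik} proved central limit theorems for linear processes when $\beta\ge1$, and showed that long memory does not affect the limit at small bandwidths. Our aim is to find the exact conditions for the central limit theorem. We condition on the whole signal, so that no limit theorem for dependent variables is needed, and we construct fields showing that the resulting conditions are necessary.

Write $|i|$ for the supremum norm of $i\in\Z^d$ and $|\Gamma|$ for the cardinality of a set $\Gamma$. For $\tau\in\{1,2,\dots,\infty\}$ and $m\geq1$, put
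$$
\alpha_{1,\tau}(m)=\sup|\P(E\cap E')-\P(E)\P(E')|,
$$
where $E\in\sigma(X_0)$, $E'\in\sigma(X_i;\,i\in\Gamma)$, and $\Gamma$ runs over the subsets of $\{i:|i|\ge m\}$ with $|\Gamma|\le\tau$. These coefficients are nonincreasing in $m$ and nondecreasing in $\tau$. Let $\phi_\theta$ be the characteristic function of $\theta_0$, let $K$ be a kernel and let $\phi_K(t)=\int e^{\ii tz}K(z)\,dz$. With $N_n=|\Lambda_n|$ and a bandwidth $b_n>0$, the estimator is
$$
\hat f_n(x)=\frac1{N_nb_n}\sum_{i\in\Lambda_n}g_n\Big(\frac{x-Y_i}{b_n}\Big),
\qquad
g_n(z)=\frac1{2\pi}\int_\R e^{-\ii tz}\frac{\phi_K(t)}{\phi_\theta(t/b_n)}\,dt .
$$
Nothing is assumed about the shape of $\Lambda_n$. Our hypotheses are these.
\begin{itemize}
\item[\bf(A1)] The density $f_Y(y)=(f_X\star f_\theta)(y)=\E f_\theta(y-X_0)$ is a continuous positive function of $y\in\R$.
\item[\bf(A2)] The density $f_Y$ and the densities of the pairs $(Y_0,Y_i)$, $i\ne0$, have a common bound $\kappa$.
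\item[\bf(A3)] $\phi_\theta$ has no zero and, for some $\beta>0$, $t^\beta\phi_\theta(t)$ converges as $t\to+\infty$ to a complex number of modulus $B>0$.
\item[\bf(A4)] $K$ is real, continuous and integrable, $\int K=1$, and $\phi_K$ is supported in $[-1,1]$.
\item[\bf(A5)] $b_n\to0$ and $N_nb_n\to\infty$.
\end{itemize}
Set
$$
T_n(x)=(N_nb_n^{2\beta+1})^{1/2}\big(\hat f_n(x)-\E\hat f_n(x)\big),\qquad
\sigma^2(x)=\frac{f_Y(x)}{2\pi B^2}\int_\R|t|^{2\beta}|\phi_K(t)|^2dt .
$$
The limit theorem under study is, for distinct points $x_1,\dots,x_k$,
\begin{equation}\label{clt}
\big(T_n(x_1),\dots,T_n(x_k)\big)\xrightarrow{\ \mathcal L\ }
\mathcal N\big(0,\operatorname{diag}(\sigma^2(x_1),\dots,\sigma^2(x_k))\big).
\end{equation}

\noindent\textbf{Remark 1.} This is the setting of \cite{EE}, with two tacit hypotheses made explicit. First, the proofs there apply the mixing coefficients of $X$ to functions of $Y$, which uses the independence of the errors. Some such hypothesis is indispensable, as the case $\theta_i\equiv\theta_0$ shows. Second, (A3) is stated there for $|\phi_\theta|$ but used for $\phi_\theta$. The modulus alone is not enough, since adding a constant to the errors translates $f_Y$ and leaves $\hat f_n$ unchanged. We have also restored Plancherel's factor $1/(2\pi)$ in $\sigma^2$. Our (A2) is implied by the bound on conditional densities assumed in \cite{EE}.
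\medskip

The dependence of the signal acts only through the ordinary kernel estimator built on the unobserved $X_i$. Put $s_n=(N_nb_n^{1-2\beta})^{1/2}$ and
$$
Z_i(x)=K\Big(\frac{x-X_i}{b_n}\Big)-\E K\Big(\frac{x-X_i}{b_n}\Big),\qquad
R_n(x)=\frac1{s_n}\sum_{i\in\Lambda_n}Z_i(x).
$$

\begin{Prop}\label{reduction}
Assume {\rm(A1)--(A5)} and
\begin{equation}\label{weak}
\lim_{|i|\to\infty}\Cov(h(X_0),h(X_i))=0\quad\text{for every bounded Borel function }h.
\end{equation}
Then \eqref{clt} holds if and only if $R_n(x_j)\to0$ in probability for each $j$. Moreover, $\Var T_n(x)=\sigma^2(x)+\E R_n^2(x)+o(1)$.
\end{Prop}

Our first theorem is valid for all bandwidths.

\begin{Th}\label{main}
Assume {\rm(A1)--(A5)}, and suppose that $a=\alpha_{1,1}$ satisfies
\begin{equation}\label{new}
\begin{cases}
\ \sum_{m\ge1}m^{d-1}a(m)<\infty&\text{if }\beta\ge1/2,\\[2pt]
\ a(m)=o\big(m^{-2d(1-\beta)}\big)&\text{if }\beta<1/2.
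\end{cases}
\end{equation}
Then \eqref{clt} holds for all distinct $x_1,\dots,x_k$, and $\Var T_n(x)\to\sigma^2(x)$ for all $x$.
\end{Th}

\noindent\textbf{Remark 2.} Condition \eqref{old} implies $\alpha_{1,1}(m)=o(m^{-2d})$, so Theorem \ref{main} contains Theorem 1 of \cite{EE}. It replaces $\alpha_{1,\infty}$ by $\alpha_{1,1}$, lowers the critical exponent from $2d$ to $d\max\{1,2-2\beta\}$, and removes the condition on the boundary of $\Lambda_n$.
\medskip

When \eqref{new} fails, the answer depends on the bandwidth. Let $\ell_n=\lfloor N_n^{1/d}\rfloor$ and $\nu_n=s_n/N_n=(N_nb_n^{2\beta-1})^{-1/2}$. For a nonincreasing sequence $a\geq0$ and $\eta\ge0$, define
$$
D_n(a,\eta)=\sum_{\substack{1\le m\le\ell_n\\ a(m)>\eta\nu_n}}m^{d-1}\min\big\{b_n,\;b_n^{2\beta-1}a(m)\big\}.
$$

\begin{Th}\label{general}
Assume {\rm(A1)--(A5)} and $\alpha_{1,1}(m)\to0$. Each of the following conditions implies \eqref{clt} for all distinct $x_1,\dots,x_k$:
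\begin{itemize}
\item[\rm(i)] $D_n(\alpha_{1,1},0)\to0$;
\item[\rm(ii)] $D_n(\alpha_{1,\infty},\eta)\to0$ for every $\eta>0$.
\end{itemize}
Under {\rm(i)} we also have $\Var T_n(x)\to\sigma^2(x)$.
\end{Th}

To state the converse, call a \emph{rate} any positive nonincreasing sequence $a$ tending to zero. For a given error law, let $\mathcal C_\tau(a)$ be the class of signals that satisfy (A1), (A2) and $\alpha_{1,\tau}(m)\le a(m)$ for all $m\geq1$.

\begin{Th}\label{converse}
Fix an error law, a kernel, cubes $\Lambda_n=\{1,\dots,\ell_n\}^d$ and bandwidths satisfying {\rm(A3)--(A5)}, and a point $x$. Let $a$ be a rate; if $\beta=1$, assume $a(m)=o((\log m)^{-2})$. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] $\tau<\infty$ and $\limsup D_n(a,0)>0$;
\item[\rm(ii)] $\tau=\infty$, $\beta\ge1$ and $\limsup D_n(a,\eta)>0$ for some $\eta>0$;
\item[\rm(iii)] $\tau=\infty$, $\beta<1$ and $\limsup D_n(a,\eta)=\infty$ for some $\eta>0$.
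\end{itemize}
Then there is $X\in\mathcal C_\tau(a)$ for which $T_n(x)$ does not converge in law to $\mathcal N(0,\sigma^2(x))$. If $f_\theta(y)=O(y^{-2})$ as $|y|\to\infty$, then in this example the conditional densities of $Y_i$ given $Y_0$, $i\neq0$, are uniformly bounded, as required in \cite{EE}.
\end{Th}

Thus, in the setting of Theorem \ref{converse} and for finite $\tau$, the limit theorem holds throughout $\mathcal C_\tau(a)$ \emph{if and only if} $D_n(a,0)\to0$. For $\beta\ge1$, it holds throughout $\mathcal C_\infty(a)$ \emph{if and only if} $D_n(a,\eta)\to0$ for all $\eta>0$. It also follows that Theorem \ref{main} is optimal.

\begin{Cor}\label{cor}
Assume {\rm(A3)} and {\rm(A4)}, and let $a$ be any rate. Consider the assertion that \eqref{clt} holds for all $X\in\mathcal C_\tau(a)$, all distinct points, and all regions and bandwidths satisfying {\rm(A5)}. If $\tau<\infty$ or $\beta\ge1/2$, this assertion is equivalent to \eqref{new}. If $\tau=\infty$ and $\beta<1/2$, it follows from \eqref{new} and implies $a(m)=O(m^{-2d(1-\beta)})$.
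\end{Cor}

\noindent\textbf{Remark 3.} Let $\beta\ge1$ and $a(m)=m^{-q}$ with $0<q<d$. Up to a term tending to zero, $D_n(a,\eta)$ has the order of $b_n^{2\beta-1}\min\{\ell_n,(\eta\nu_n)^{-1/q}\}^{d-q}$. The exact condition on cubes is therefore
$$
b_n^{2\beta-1}N_n^{(d-q)/d}\to0\quad(\tau<\infty),\qquad
b_n^{2\beta-1}N_n^{(d-q)/(d+q)}\to0\quad(\tau=\infty).
$$
For Laplace errors ($\beta=2$) and the usual bandwidth $b_n=N_n^{-1/9}$, this means $q>2d/3$ and $q>d/2$ respectively, whereas \eqref{old} requires $q>2d$.
\medskip

\noindent\textbf{Remark 4.} Optimality refers to the classes $\mathcal C_\tau(a)$, in which, as in \cite{EE}, regularity is imposed on $Y$ only. The density $f_X$ in our examples need not be bounded. For $\tau=\infty$ and $\beta<1$ we do not settle the borderline case where $D_n(a,\eta)$ stays bounded without tending to zero.
\medskip

Proposition \ref{reduction} also applies to fields that need not be strongly mixing. Suppose that
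\begin{equation}\label{shift}
X_i=F(\varepsilon_{i-s};\,s\in\Z^d),
\end{equation}
with $F$ measurable and the $\varepsilon_s$ i.i.d. Let $X_i^*$ be the value of $X_i$ after $\varepsilon_0$ is replaced by an independent copy, and let $\delta_i=\|X_i-X_i^*\|_2$ be the physical dependence coefficient of Wu \cite{Wu}. Theorem 2 of \cite{EE} assumes $\sum|i|^{5d/2}\delta_i<\infty$.

\begin{Th}\label{physical}
Assume {\rm(A1)--(A5)} and \eqref{shift}, and let $\rho=d\max\{3/2-\beta,0\}$. If $\sum_{|i|>m}\delta_i=o(m^{-\rho})$, then \eqref{clt} holds for all distinct $x_1,\dots,x_k$.
\end{Th}

In particular $\sum|i|^\rho\delta_i<\infty$ suffices, and for $\beta\ge3/2$ this is just $\sum\delta_i<\infty$. We make no claim of optimality for Theorem \ref{physical}.

\section{Proofs}

The letter $C$ denotes positive constants independent of $n$. We often drop the index $n$ from $N_n$, $b_n$, $s_n$, $\nu_n$ and $\ell_n$, and we assume $b\le1/3$ and $Nb\geq1$. Note that $N/s^2=b^{2\beta-1}$. Define
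$$
Q(b)=\sup_{y\in\R}\P(y\le\theta_0\le y+b),\qquad
H(b)=\begin{cases}b^{\beta-1}&\text{if }\beta<1,\\ \log(1/b)&\text{if }\beta=1,\\ 1&\text{if }\beta>1.\end{cases}
$$
We have $H(b)\ge\max\{1,b^{2\beta-1}\}$. The first lemma transfers (A2) from the observations to the signal. All lemmas are proved in the appendix.

\begin{lemma}\label{moments}
Under {\rm(A3)}, $C^{-1}b^\beta\le Q(b)\le CbH(b)$. If {\rm(A2)} and {\rm(A4)} also hold, then for all $x$ and all $i\ne0$,
$$
|Z_0(x)|\le C,\qquad \E Z_0^2(x)\le\E K^2\Big(\frac{x-X_0}b\Big)\le Cb^{1-\beta},\qquad \E|Z_0(x)Z_i(x)|\le Cb^{2-2\beta}.
$$
\end{lemma}

\subsection{Proof of Proposition \ref{reduction}}

Let $L_n=b^\beta g_n$, a real function. By (A3), $|\phi_\theta(t)|\ge C^{-1}(1+|t|)^{-\beta}$. Hence the functions $b^\beta\phi_K(t)/\phi_\theta(t/b)$ are uniformly bounded. They are supported in $[-1,1]$ and converge, for $t\ne0$, to a limit of modulus $|t|^\beta|\phi_K(t)|/B$. So $\|L_n\|_\infty\le C$, and by Plancherel's theorem $L_n$ converges in $L^2(\R)$ to a function $L$ with $\|L\|_2^2f_Y(x)=\sigma^2(x)$. Fourier inversion gives the identity of \cite{SC}:
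\begin{equation}\label{identity}
\E\Big[L_n\Big(\frac{x-Y_i}b\Big)\,\Big|\,X\Big]=b^\beta K\Big(\frac{x-X_i}b\Big).
\end{equation}
Fix $\lambda\in\R^k$. For a real $h\in L^2(\R)$, put $G_i(h)=\sum_j\lambda_jh((x_j-Y_i)/b)$. By \eqref{identity},
\begin{equation}\label{split}
\sum_j\lambda_jT_n(x_j)=M_n+\sum_j\lambda_jR_n(x_j),
\end{equation}
where
$$
M_n=\frac1{\sqrt{Nb}}\sum_{i\in\Lambda_n}\big(G_i(L_n)-\E[G_i(L_n)\mid X_i]\big).
$$
Given $X$, the terms of $M_n$ are independent, centered and bounded by $C(Nb)^{-1/2}$. Their total conditional variance is $V_n=(Nb)^{-1}\sum_{i\in\Lambda_n}\Var(G_i(L_n)\mid X_i)$. Comparing characteristic functions factor by factor, we get
\begin{equation}\label{lind}
\big|\E[e^{\ii M_n}\mid X]-e^{-V_n/2}\big|\le C(Nb)^{-1/2}V_n .
\end{equation}

Let $w(u)=\sum_j\lambda_j^2f_\theta(x_j-u)$. We claim that
\begin{equation}\label{L1}
b^{-1}\Var(G_0(L_n)\mid X_0)\longrightarrow\|L\|_2^2\,w(X_0)\quad\text{in }L^1(\P).
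\end{equation}
By \eqref{identity} and Lemma \ref{moments}, $b^{-1}\E\big(\E[G_0(L_n)\mid X_0]^2\big)\le Cb^\beta$, so only the conditional second moment matters. Let $h\in L^2(\R)$ have compact support. For small $b$, at most one term of $G_0(h)$ is nonzero, and so
$$
b^{-1}\E[G_0(h)^2\mid X_0]=w_b(X_0),\qquad w_b(u)=\sum_j\lambda_j^2\int h^2(z)f_\theta(x_j-u-bz)\,dz .
$$
Translations are continuous in $L^1(\R)$, so $w_b\to\|h\|_2^2w$ in $L^1(\R)$. Since $X_0$ has a density, $w_b(X_0)\to\|h\|_2^2w(X_0)$ in probability. By (A1),
$$
\E w_b(X_0)=\sum_j\lambda_j^2\int h^2(z)f_Y(x_j-bz)\,dz\longrightarrow\|h\|_2^2\,\E w(X_0)<\infty .
$$
The variables are nonnegative, so Scheff\'e's lemma gives convergence in $L^1(\P)$. Next, $f_Y\le\kappa$ and the Cauchy--Schwarz inequality give
$$
b^{-1}\E\big|G_0(L_n)^2-G_0(h)^2\big|\le C\|L_n-h\|_2\,\|L_n+h\|_2 .
$$
Take $h=L\ind_{[-A,A]}$, let $n\to\infty$ and then $A\to\infty$. This proves \eqref{L1}.

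For a bounded Borel function $h$ and any $r\geq1$, the variance of $N^{-1}\sum_{\Lambda_n}h(X_i)$ is at most $Cr^d/N+\sup_{|i|>r}|\Cov(h(X_0),h(X_i))|$. It therefore tends to zero by \eqref{weak}. By truncation, $N^{-1}\sum_{\Lambda_n}w(X_i)\to\E w(X_0)$ in $L^1$. With \eqref{L1} and stationarity, this yields $V_n\to V:=\sum_j\lambda_j^2\sigma^2(x_j)$ in $L^1$. As $R_n$ is a function of $X$, \eqref{split} and \eqref{lind} give
$$
\E\exp\Big(\ii\sum_j\lambda_jT_n(x_j)\Big)=e^{-V/2}\,\E\exp\Big(\ii\sum_j\lambda_jR_n(x_j)\Big)+o(1).
$$
So \eqref{clt} holds exactly when the last expectation tends to $1$ for every $\lambda$, that is, when every $R_n(x_j)$ tends to zero in probability. The variance formula follows because the two terms in \eqref{split} are orthogonal and $\E M_n^2=\E V_n\to V$.\fin

\subsection{Proofs of Theorems \ref{main} and \ref{general}}

\emph{Proof of Theorem \ref{general}.} We use the classical inequality (see \cite{Bradley})
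$$
|\Cov(U,U')|\le4\|U\|_\infty\|U'\|_\infty\,\alpha(\sigma(U),\sigma(U')),
$$
where $\alpha$ is the strong mixing coefficient of two $\sigma$-fields. It gives \eqref{weak}. Fix $x$ and omit it from the notation. We must show that $R_n\to0$ in probability.

By Lemma \ref{moments}, $|\E Z_iZ_j|\le C\min\{b^{2-2\beta},\alpha_{1,1}(|i-j|)\}$ for $j\ne i$. This bound is nonincreasing in $|i-j|$, and the ball of radius $\ell$ about $i$ has more than $N$ points. So the sum of the bound over $\Lambda_n\setminus\{i\}$ is at most its sum over the punctured ball. Hence
\begin{equation}\label{var}
\E R_n^2\le C\big(b^\beta+D_n(\alpha_{1,1},0)\big),
\end{equation}
and Proposition \ref{reduction} settles case (i).

For (ii), we show that for all $\eta>0$, with $C$ independent of $\eta$,
\begin{equation}\label{trunc}
\E\min\{R_n^2,|R_n|\}\le C\big(b^\beta+D_n(\alpha_{1,\infty},\eta)+\eta\big).
\end{equation}
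Let $r$ be the number of $m\in\{1,\dots,\ell\}$ such that $\alpha_{1,\infty}(m)>\eta\nu$. If $r=\ell$, then \eqref{trunc} follows from \eqref{var}. Otherwise $\alpha_{1,\infty}(r+1)\le\eta\nu$. With $\psi(t)=\max\{-1,\min\{t,1\}\}$, the left side of \eqref{trunc} equals $s^{-1}\sum_{i\in\Lambda_n}\E[Z_i\psi(R_n)]$.

We bound each term by telescoping, as in \cite{Ded}. Fix $i$, and list the points of $\Lambda_n$ within distance $r$ of $i$ as $j_1=i,j_2,\dots,j_p$, by nondecreasing distance from $i$. Put $R^{(u)}=R_n-s^{-1}(Z_{j_1}+\dots+Z_{j_u})$. Then
$$
\psi(R_n)=\psi(R^{(p)})+\sum_{u=1}^p\big(\psi(R^{(u-1)})-\psi(R^{(u)})\big).
$$
The $u$-th difference is bounded by $|Z_{j_u}|/s$ and depends only on sites at distance at least $|j_u-i|$ from $i$. The term $\psi(R^{(p)})$ depends only on sites at distance at least $r+1$. Lemma \ref{moments} and the covariance inequality give
$$
|\E[Z_i\psi(R_n)]|\le C\eta\nu+\frac Cs\Big(b^{1-\beta}+\sum_{m=1}^rm^{d-1}\min\{b^{2-2\beta},\alpha_{1,\infty}(m)\}\Big).
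$$
Multiplying by $N/s=1/\nu$ gives \eqref{trunc}. Now let $n\to\infty$ and then $\eta\to0$.\fin

\noindent\emph{Proof of Theorem \ref{main}.} We check that \eqref{new} implies $D_n(a,0)\to0$. If $\beta\ge1/2$, then $D_n(a,0)\le\sum_{m\geq1} m^{d-1}\min\{b,a(m)\}$, which tends to zero by dominated convergence. If $\beta<1/2$, put $q=2d(1-\beta)>d$, fix $\epsilon>0$ and let $r=\epsilon b^{-1/d}$. The terms with $m\le r$ contribute at most $r^db=\epsilon^d$. The others contribute $b^{2\beta-1}o(r^{d-q})=o(1)$, because $r^{d-q}=\epsilon^{d-q}b^{1-2\beta}$. Since $\epsilon$ is arbitrary, the result follows.\fin

\subsection{Proof of Theorem \ref{converse}}

The signal will be an i.i.d.\ background on which rare random cubes move some of their sites close to $x$. As is customary for counterexamples under mixing conditions (see \cite{Bradley}), we superpose independent layers, one for each term of a sparse subsequence. In the next lemma, $t_{n,m}$ is the probability that a given cube of side $m$ is active, and $p_{n,m}$ is the probability that the cube selects a given one of its sites.

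\begin{lemma}\label{parameters}
Under the hypotheses of Theorem \ref{converse}, there are $\mu>0$, an infinite set of indices $n$, and numbers $t_{n,m}\ge0$ and $p_{n,m}\in(0,1]$, $1\le m\le\ell_n$, with the following properties along this set. Here
$$
\pi_n=\sum_mm^dt_{n,m}p_{n,m},\qquad v_n=\sum_mm^dt_{n,m}p_{n,m}^2 .
$$
\begin{itemize}
\item[\rm(a)] $\sum_{m>r}m^dt_{n,m}p_{n,m}\min\{1,\tau p_{n,m}\}\le a(r)/8$ for every integer $r\ge1$.
\item[\rm(b)] $\sum_mm^{2d}t_{n,m}p_{n,m}^2=\mu b_n^{1-2\beta}$, and $m^dp_{n,m}\le s_n$ for all $m$.
\item[\rm(c)] $\pi_nH(b_n)\to0$ and $\max_mt_{n,m}\to0$.
\item[\rm(d)] If $\tau=\infty$, then $v_nH(b_n)^2\to0$. If $\tau<\infty$, then $v_nH(b_n)^2$ is bounded and $\max_mp_{n,m}\to0$.
\end{itemize}
\end{lemma}

\noindent\emph{Step 1: construction.} Choose $\gamma>0$ and an interval $I$ of length in $(0,1]$ such that $K\ge\gamma$ on $I$. Select indices $n_1<n_2<\cdots$ from Lemma \ref{parameters} recursively as follows. With $r_k=\max\{1,\ell_{n_1},\dots,\ell_{n_{k-1}}\}$ and $H_k=H(b_{n_k})$, we require
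\begin{equation}\label{choice}
\pi_{n_k}H_k\le2^{-k-3}\min\{a(r_k),\gamma/\|K\|_\infty\},\qquad\max_mt_{n_k,m}\le1/2 .
\end{equation}
We also require $v_{n_k}H_k^2\le2^{-k}$ if $\tau=\infty$, and $(2r_k+1)^d\max_mp_{n_k,m}\le1/2$ if $\tau<\infty$. Note that $\bar\pi:=\sum_k\pi_{n_k}\le\gamma/(8\|K\|_\infty)\le1/8$.

Consider all triples $j=(k,m,z)$ with $k\ge1$, $1\le m\le\ell_{n_k}$ and $z\in\Z^d$. We call $k$ the level of $j$, and we write $t_j=t_{n_k,m}$, $p_j=p_{n_k,m}$ and $\Delta_j=z+\{1,\dots,m\}^d$. Take the following mutually independent objects.
\begin{itemize}
\item Bernoulli variables $\omega_j$ of mean $t_j$.
\item Random sets $S_j\subset\Delta_j$. Each site of $\Delta_j$ is first selected independently with probability $p_j$. If $\tau=\infty$, then $S_j$ is the set of selected sites. If $\tau<\infty$, we keep only the selected sites that have no other selected site within distance $r_k$. (This is Mat\'ern's thinning \cite{Matern}.)
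\item Variables $U_{k,i}$ for $k\ge0$ and $i\in\Z^d$. They are standard Cauchy for $k=0$ and uniform on $x-b_{n_k}I$ for $k\ge1$.
\end{itemize}
For distinct $i,i'\in\Delta_j$ we have
\begin{equation}\label{marks}
p_j/2\le\P(i\in S_j)\le p_j,\qquad\P(i,i'\in S_j)\le p_j^2 .
\end{equation}
Let $A_j=S_j$ if $\omega_j=1$, and $A_j=\emptyset$ otherwise. Let $J_i$ be the smallest level of a triple $j$ with $i\in A_j$, and let $J_i=0$ if there is none. Define
$$
X_i=U_{J_i,i}.
$$
This field is strictly stationary and has a marginal density. A site lies in $m^d$ cubes of side $m$, so the sum of $\P(i\in A_j)$ over the triples of level $k$ is at most $\pi_{n_k}$.
\medskip

\noindent\emph{Step 2: {\rm(A1)} and {\rm(A2)}.} Let $f_k$ be the convolution of $f_\theta$ with the density of $U_{k,0}$. Each $f_k$ is continuous, $0<f_0\le1$, and Lemma \ref{moments} gives $f_k\le CQ(b_{n_k})/b_{n_k}\le CH_k$ for $k\ge1$. By \eqref{choice}, the series $f_Y=\sum_k\P(J_0=k)f_k$ converges uniformly. Thus $f_Y$ is continuous and bounded, and $f_Y\ge\frac78f_0>0$.

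For $i\ne0$, the pair $(Y_0,Y_i)$ has density
\begin{equation}\label{pair}
\sum_{k,k'\ge0}\P(J_0=k,J_i=k')f_k(y)f_{k'}(y').
\end{equation}
The terms with $k=0$ or $k'=0$ add up to at most $2\|f_Y\|_\infty$. For $k,k'\ge1$,
$$
\P(J_0=k,J_i=k')\le\pi_{n_k}\pi_{n_{k'}}+\ind_{\{k=k'\}}\,q_k(i),
$$
where $q_k(i)\le v_{n_k}$ is the sum of $\P(0,i\in A_j)$ over the triples of level $k$. The remaining terms of \eqref{pair} are therefore at most $C+C\sum_kq_k(i)H_k^2$ in total. If $\tau=\infty$, the last sum is at most $1$. If $\tau<\infty$, the thinning makes $q_k(i)$ vanish unless $r_k<|i|<\ell_{n_k}$. Since $\ell_{n_k}\le r_{k+1}$, this happens for at most one $k$, and the sum is bounded by (d). So (A2) holds.

Suppose that $f_\theta(y)=O(y^{-2})$. The variables $U_{k,0}$, $k\geq1$, are uniformly bounded, so $\sup_{k\ge1}f_k(y)\le Cy^{-2}\le Cf_0(y)$ for large $|y|$. For such $y$, \eqref{pair} is at most $Cf_0(y)f_Y(y')\le Cf_Y(y)$. On compact sets $f_Y$ is bounded below. Hence the conditional densities are uniformly bounded.
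\medskip

\noindent\emph{Step 3: mixing.} Let $r\geq1$, let $\Gamma\subset\{i:|i|\ge r\}$ with $|\Gamma|\le\tau$, and let $E\in\sigma(X_0)$ and $E'\in\sigma(X_i;\,i\in\Gamma)$. Given all the sets $A_j$, these events are independent. Denote their conditional probabilities by $\Phi$ and $\Psi$, so that $\Cov(\ind_E,\ind_{E'})=\Cov(\Phi,\Psi)$. The variable $\Phi$ depends on $A_j$ only through $A_j\cap\{0\}$, and $\Psi$ only through $A_j\cap\Gamma$.

Enumerate the triples and reveal the independent sets $A_j$ one at a time. Replacing $A_j$ by an independent copy shows that the martingale increments of $\Phi$ and $\Psi$ satisfy
$$
|\Phi_j|\le\ind_{\{0\in A_j\}}+\P(0\in A_j),\qquad
|\Psi_j|\le\ind_{\{A_j\cap\Gamma\ne\emptyset\}}+\P(A_j\cap\Gamma\ne\emptyset).
$$
By \eqref{marks}, $\E|\Phi_j\Psi_j|\le4t_jp_j\min\{1,\tau p_j\}$. The product vanishes unless $\Delta_j$ contains $0$ and has side greater than $r$. By orthogonality of the increments,
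$$
\alpha_{1,\tau}(r)\le4\sum_{k\ge1}\ \sum_{m>r}m^dt_{n_k,m}p_{n_k,m}\min\{1,\tau p_{n_k,m}\}.
$$
Let $k_0$ be the first level with $\ell_{n_k}>r$. For $k<k_0$ the inner sum is empty. For $k=k_0$ it is at most $a(r)/8$, by (a). For $k>k_0$ we have $r_k>r$, and it is at most $\pi_{n_k}\le2^{-k-3}a(r)$. Thus $\alpha_{1,\tau}(r)\le a(r)$, and $X\in\mathcal C_\tau(a)$.
\medskip

\noindent\emph{Step 4: failure of the limit theorem.} By Proposition \ref{reduction}, it suffices to show that $R_{n_k}(x)$ does not tend to zero in probability. Fix $k$ and put $n=n_k$. In this step $j$ runs over the finitely many triples of level $k$ whose cubes meet $\Lambda_n$. Write $R_n(x)=G(\omega,W)$, where $\omega$ is the vector of these $\omega_j$ and $W$ collects all the other random objects. Let $\nabla_jG$ be the value of $G$ at $\omega_j=1$ minus its value at $\omega_j=0$.

Put $c_j=p_j|\Delta_j\cap\Lambda_n|/s$. By (b), $c_j\le1$. For a given side $m\leq\ell$, at most $2^dN$ cubes meet $\Lambda_n$. The sizes of their intersections with $\Lambda_n$ are at most $m^d$ and add up to $Nm^d$. So the squares of these sizes add up to a number between $2^{-d}Nm^{2d}$ and $Nm^{2d}$. By (b),
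\begin{equation}\label{energy}
2^{-d}\mu\le\sum_jt_jc_j^2\le\mu .
\end{equation}

We can write
$$
\nabla_jG=\frac1s\sum_{i\in\Delta_j\cap\Lambda_n}\ind_{\{i\in S_j\}}\,\xi_{j,i},
$$
where $\xi_{j,i}$ is the value of $K((x-X_i)/b)$ when $i\in A_j$ minus its value when $i\notin A_j$, all else being fixed. This variable is independent of $S_j$ and bounded by $2\|K\|_\infty$. With probability at least $1-\bar\pi$, the site $i$ belongs to no other set $A_{j'}$ of any level. This event is independent of the variables $U$, and on it
$$
\xi_{j,i}=K\big((x-U_{k,i})/b\big)-K\big((x-U_{0,i})/b\big).
$$
The right side has mean at least $\gamma-b\|K\|_1$. For large $k$ it follows that
$$
\E\xi_{j,i}\ge\tfrac78(\gamma-b\|K\|_1)-2\|K\|_\infty\bar\pi\ge\gamma/2 .
$$
With \eqref{marks}, we obtain
\begin{equation}\label{gradient}
\E\nabla_jG\ge\gamma c_j/4,\qquad
\E(\nabla_jG)^2\le C\big(c_j^2+s^{-2}p_j|\Delta_j\cap\Lambda_n|\big).
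\end{equation}

Let $\omega'$ be a copy of $\omega$ independent of $(\omega,W)$, and set
$$
\tilde R_k=G(\omega,W)-G(\omega',W),\qquad\Xi_k=\sum_jc_j(\omega_j-t_j).
$$
The Efron--Stein inequality bounds the variance of a function of independent Bernoulli variables by $\sum_jt_j(1-t_j)\E(\nabla_jG)^2$. Apply it conditionally on $W$. By \eqref{energy}, \eqref{gradient} and \eqref{choice},
$$
\E\tilde R_k^2\le2\sum_jt_j\E(\nabla_jG)^2\le C(\mu+b^{2\beta-1}\pi_n)\le C .
$$
Also $\E\Xi_k^4\le3\mu^2+\mu$, by \eqref{energy} and $c_j\leq1$. On the other hand,
$$
\E[\tilde R_k\Xi_k]=\E[G(\omega,W)\Xi_k]=\sum_jc_jt_j(1-t_j)\,\E\nabla_jG\ge2^{-d-3}\gamma\mu .
$$
If $R_{n_k}(x)$ tended to zero in probability, so would $\tilde R_k$, since both its terms have the law of $R_{n_k}(x)$. Being bounded in $L^2$, $\tilde R_k$ would tend to zero in $L^{4/3}$. H\"older's inequality would then give $\E[\tilde R_k\Xi_k]\to0$, a contradiction.\fin

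\noindent\emph{Proof of Corollary \ref{cor}.} Sufficiency is Theorem \ref{main}. For necessity we choose cubes and bandwidths to which Theorem \ref{converse} applies. Note that $D_n(a,0)\ge D_n(a,1)$, and that $\nu\to0$ when $\ell\to\infty$ with $b$ fixed.

Let $\beta\ge1/2$ and $\sum m^{d-1}a(m)=\infty$. By Cauchy condensation, the series still diverges when $a(m)$ is replaced by $\min\{a(m),m^{-d}\}$. So we may assume $a(m)\le m^{-d}$, which takes care of the extra hypothesis at $\beta=1$. Take $b_n=1/(n+2)$. For each $n$ the series $\sum_mm^{d-1}\min\{b_n,b_n^{2\beta-1}a(m)\}$ diverges. We can thus choose $\ell_n$ so large that $D_n(a,1)\ge n$ and $N_nb_n\ge n$.

Let $\beta<1/2$, and choose $m_n\to\infty$ along which $m^{2d(1-\beta)}a(m)$ tends to its upper limit. Take $b_n=a(m_n)^{1/(2-2\beta)}$, and $\ell_n\ge m_n$ so large that $\nu_n<a(m_n)$ and $N_nb_n\ge n$. Then
$$
D_n(a,1)\ge\frac{m_n^db_n}d=\frac1d\big(m_n^{2d(1-\beta)}a(m_n)\big)^{1/(2-2\beta)}.
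$$
Case (i) of Theorem \ref{converse} applies if $\tau<\infty$ and the upper limit is positive. Case (iii) applies if $\tau=\infty$ and the upper limit is infinite.\fin

\subsection{Proof of Theorem \ref{physical}}

Condition \eqref{weak} holds, because $h(X_0)$ can be approximated in $L^2$ by functions of finitely many innovations. Fix $x$ and an integer $m\ge1$. Put $\bar Z_i=\E[Z_i\mid\varepsilon_j,\ |j-i|\le m]$ and $\Theta(m)=\sum_{|j|>m}\delta_j$. The next lemma is in the spirit of the moment inequality of \cite{EVW}. It avoids the factor $m^d$ in the corresponding Lemma 6 of \cite{EE}.

\begin{lemma}\label{approx}
For every finite $\Gamma\subset\Z^d$, $\ \big\|\sum_{i\in\Gamma}(Z_i-\bar Z_i)\big\|_2\le C|\Gamma|^{1/2}b^{-1}\Theta(m)$.
\end{lemma}

Tile $\Z^d$ by a grid of cubes of side $2m$. If $\Gamma$ is the intersection of $\Lambda_n$ with a tile, Lemmas \ref{moments} and \ref{approx} give
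$$
\Big\|\sum_{i\in\Gamma}\bar Z_i\Big\|_2^2\le C|\Gamma|\big(b^{1-\beta}+m^db^{2-2\beta}+b^{-2}\Theta(m)^2\big).
$$
These sums are centered, and each is correlated with at most $3^d$ of them. The same bound therefore holds for $\Gamma=\Lambda_n$, with another constant. Using Lemma \ref{approx} once more,
$$
\E R_n^2(x)\le C\big(b^\beta+m^db+b^{2\beta-3}\Theta(m)^2\big).
$$
Take $m=\lceil\epsilon b^{-1/d}\rceil$ with $\epsilon>0$. Then $\Theta(m)^2=o(b^{2\rho/d})$ and $2\rho/d\ge3-2\beta$, so $\limsup\E R_n^2(x)\le C\epsilon^d$. Let $\epsilon\to0$ and apply Proposition \ref{reduction}.\fin

\section{Appendix}

\emph{Proof of Lemma \ref{moments}.} The function $z\mapsto\int_{-1}^1(1-|t|)e^{\ii tz}dt$ is nonnegative, and it is bounded away from zero on $[0,1]$. Evaluating it at $(\theta_0-y)/b$ gives Esseen's bound
$$
Q(b)\le C\int_{-1}^1|\phi_\theta(t/b)|\,dt\le Cb\int_0^{1/b}(1+t)^{-\beta}dt\le CbH(b).
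$$
For the lower bound, let $\chi\ge0$ be smooth, not identically zero and supported in $[1,2]$, and let $\hat\chi(z)=\int e^{\ii tz}\chi(t)\,dt$. By (A3), as $b\to0$,
$$
b^{-\beta}|\E\hat\chi(\theta_0/b)|=b^{-\beta}\Big|\int\chi(t)\phi_\theta(t/b)\,dt\Big|\longrightarrow B\int\chi(t)t^{-\beta}dt>0 .
$$
Since $\hat\chi$ decreases rapidly, $|\E\hat\chi(\theta_0/b)|\le Q(b)\sum_{u\in\Z}\sup_{[u,u+1]}|\hat\chi|\le CQ(b)$. So $Q(b)\ge C^{-1}b^\beta$ for small $b$, and then for all $b\leq1/3$ by monotonicity.

Let $I$ and $I'$ be intervals of length $b$, and let $i\neq0$. If $X_0\in I$, $X_i\in I'$ and $\theta_0,\theta_i\in[y,y+b]$, then $(Y_0,Y_i)$ lies in a fixed square of side $2b$. By independence and (A2),
$$
\P(X_0\in I,X_i\in I')\le\frac{4\kappa b^2}{Q(b)^2}\le Cb^{2-2\beta}.
$$
In the same way, $\P(X_0\in I)\le2\kappa b/Q(b)\le Cb^{1-\beta}$.

By (A4), $K=K\star\zeta$ for a Schwartz function $\zeta$ whose Fourier transform equals $1$ on $[-1,1]$. Hence $K$ and $K'$ are bounded and integrable, and
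$$
\sum_{u\in\Z}\sup_{[u,u+1]}|K|\le\|K\|_1+\|K'\|_1<\infty .
$$
Write $K_i=K((x-X_i)/b)$. Splitting $\R$ into the intervals $x-b[u,u+1]$, we obtain $\E|K_0|\le Cb^{1-\beta}$ and $\E|K_0K_i|\le Cb^{2-2\beta}$. The lemma follows, because $\E K_0^2\le\|K\|_\infty\E|K_0|$ and $\E|Z_0Z_i|\le\E|K_0K_i|+3(\E|K_0|)^2$.\fin

\noindent\emph{Proof of Lemma \ref{parameters}.} Put $\eta=0$ in case (i). Restrict $n$ to an infinite set on which $D_n(a,\eta)$ is bounded away from zero and, in case (iii), tends to infinity. Let $\bar m\le\ell$ be the largest index in the sum defining $D_n(a,\eta)$, and let $u_n=\lceil b^{-1/(2d)}\rceil$. Define
$$
e(m)=\min\big\{a(\max\{m,u_n\}),\,b^{2-2\beta}\big\}\ind_{\{m\le\bar m\}},\qquad
\Sigma_n=b^{2\beta-1}\sum_{m\ge1}\big(m^d-(m-1)^d\big)e(m).
$$
The sequence $e$ is nonincreasing. We have $\Sigma_n\ge D_n(a,\eta)-u_n^db$ and $u_n^db\to0$. After discarding finitely many $n$, we have $\Sigma_n\ge\Sigma_*>0$, and $\Sigma_n\to\infty$ in case (iii). For a constant $\mu>0$ fixed below, put
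$$
w_m=\frac\mu{\Sigma_n}\big(e(m)-e(m+1)\big)\ge0,\qquad v_n=\sum_mw_m=\frac{\mu\,e(1)}{\Sigma_n}.
$$
Then $0<v_n\le\mu a(u_n)/\Sigma_*\to0$, and we discard the $n$ with $v_n>1$. Telescoping and summation by parts give
\begin{equation}\label{weights}
\sum_{m>r}w_m\le\frac\mu{\Sigma_*}a(r),\qquad\sum_mm^dw_m=\mu b^{1-2\beta}=\mu s\nu=\mu N\nu^2 .
\end{equation}
Let $p^*=v_n^{1/4}$ if $\tau<\infty$, and $p^*=1$ if $\tau=\infty$. Define
$$
p_{n,m}=\min\{p^*,s/m^d\},\qquad t_{n,m}=\frac{w_m}{m^dp_{n,m}^2}.
$$
The two definitions of $v_n$ agree, and (b) follows from \eqref{weights}. Moreover,
\begin{equation}\label{single}
m^dt_{n,m}p_{n,m}=\frac{w_m}{p_{n,m}}\le\frac{w_m}{p^*}+\frac{m^dw_m}s .
\end{equation}

\emph{Proof of} (a). If $\tau<\infty$, the sum in (a) is at most $\tau\sum_{m>r}w_m\le\tau\mu a(r)/\Sigma_*$. If $\tau=\infty$, it vanishes for $r\ge\bar m$. For $r<\bar m$ we have $a(r)>\eta\nu$, so by \eqref{weights} and \eqref{single} it is at most
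$$
\mu a(r)/\Sigma_*+\mu\nu\le\mu(\Sigma_*^{-1}+\eta^{-1})a(r).
$$
In both cases (a) holds once $\mu$ is small enough.

\emph{Proof of} (d). Write $H=H(b)$. If $\beta<1$, then $e(1)\le H^{-2}$, so $v_nH^2\le\mu/\Sigma_n$. This is bounded, and it tends to zero in case (iii). If $\beta\ge1$, then $v_nH^2\le Ca(u_n)H^2\to0$. For $\beta=1$ this uses the extra hypothesis on $a$ and the bound $\log(1/b)\le2d\log u_n$. Finally, $p^*\to0$ when $\tau<\infty$.

\emph{Proof of} (c). If $\beta<1$, then $\nu H=(Nb)^{-1/2}\to0$. If $\beta\ge1$, then \eqref{weights} and $\bar m^d\le N$ give $\mu\nu^2\le v_n$, so again $\nu H\to0$. By \eqref{weights} and \eqref{single},
$$
\pi_nH\le v_nH/p^*+\mu\nu H\le v_n^{1/4}(v_nH^2)^{1/2}+\mu\nu H\longrightarrow0 .
$$
Lastly, $t_{n,m}\le\max\{w_m/(p^*)^2,\ m^dw_m/s^2\}\le\max\{v_n^{1/2},\ \mu/N\}\to0$.\fin

\end{document}
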